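\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{Geometric Freeze-Tag:\\ A Short Proof that the Unit Disk Can Be Woken in Time $5.12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Freeze-Tag Problem (FTP), one awake robot has to wake $n$ sleeping robots. Robots move at unit speed, and every robot that has been woken may help. Alipour, Baghestani, Mirzaei and Sahraei (AAMAS'25) proved that time $5.4162r$ suffices in $(\R^2,l_2)$ when all robots are within distance $r$ of the awake one. We give a short proof of their theorem, with the smaller constant $\frac72+\varphi<5.1181$, where $\varphi$ is the golden ratio. The proof consists of one induction on rectangles and one completed square. Still smaller constants are known, through more involved arguments.

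Similar sweeps give the bounds $11r$ in $(\R^3,l_1)$, $10.81r$ in $(\R^3,l_2)$, and $11.37$ for robots that lie and move on the unit sphere.
\end{abstract}

\section{Introduction}

The Freeze-Tag Problem (FTP) of Arkin et al.~\cite{ABFMS} asks how quickly one awake robot can wake $n$ sleeping robots placed in a metric space. A sleeping robot stays in place until an awake robot visits it. From then on it can move, at speed at most one, and wake others. The \emph{makespan} of a schedule is the time of the last awakening. Minimizing it is NP-hard already in the Euclidean plane~\cite{AAY}.

In $(\R^d,l_p)$ we put the awake robot at the origin $O$ and the sleeping robots in the unit ball. The \emph{wake-up ratio} is the supremum of the optimal makespan over all such finite instances. By scaling, a bound $c$ on this ratio gives makespan at most $cr$ for a ball of radius $r$. Several robots may share a position. A robot that happens to be visited ahead of schedule simply waits for its turn.

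For $(\R^2,l_2)$, Yazdi et al.~\cite{YBMK} bounded the ratio by $5+2\sqrt2+\sqrt5$. Bonichon, Casteigts, Gavoille and Hanusse~\cite{BCGH} placed it between $1+2\sqrt2$ and $5\sqrt2$, and conjectured that the lower bound is the truth. The main theorem of Alipour, Baghestani, Mirzaei and Sahraei~\cite{ABMS} is the upper bound $5.4162$. In concurrent work, Bonichon, Gavoille, Hanusse and Odak~\cite{BGHO} obtained $4.63$. Alipour, Ahadi and Baghestani~\cite{AAB} later reached $4.31$ with the help of a computer.

\section{Our Results}

Our purpose is a simple, self-contained proof of the main theorem of~\cite{ABMS}. Throughout, $\varphi=(1+\sqrt5)/2$, so that
\[
1+\frac1\varphi=\varphi
\qquad\text{and}\qquad
\frac1\varphi+\frac1{\varphi^2}=1 .
\]

\begin{theorem}\label{thm:disk}
Every finite set of sleeping robots in the unit $l_2$-disk can be woken, starting from one awake robot at the center, within time $\frac72+\varphi<5.1181$. In particular, time $5.4162$ suffices.
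\end{theorem}

The whole proof is in Section~\ref{sec:plane}. The first robot collects an arbitrary companion, and the two walk to the boundary of the disk. From there they sweep straight across it, one on each side of a diameter.

The earlier proofs of a bound of $5.4162$ or better work in polar coordinates around $O$. The proof in~\cite{ABMS} analyzes an Arc-Strategy and a Ring-Strategy, and chooses between them by comparing a radius with the threshold $0.3627$. The proof in~\cite{BGHO}, for which we follow the account in~\cite[Section~2.1]{AAB}, balances two strategies built from \emph{crowns}, that is, sectors of rings. One of these strategies already gives about $5.07$ by itself. It relies, however, on the refined estimate $\theta+\bigl(1+\varphi^4/(\varphi^3+\theta)\bigr)w$ for a crown of angle $\theta$ and width $w$; the plain estimate $\theta+(1+\varphi)w$ would give only $\pi+1+\varphi\approx5.76$. The proof in~\cite{AAB} compares many crown strategies over a grid of parameters.

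The tool we use is not new. Sweeping a region and splitting it at each awakening is common to these papers. Splitting in the golden ratio is due to~\cite{BCGH} for cones and to~\cite{BGHO} for crowns, and Lemma~\ref{lem:strip} below, which we prove in full, is the version for rectangles. A boundary point is also used in~\cite{Return}, as the apex of a family of cones in a variant of FTP. What we add is the reduction of the disk to two straight strips. A sweep across the disk has length $2$, whereas a sweep around it has length $\pi$. This saving makes the plain estimate sufficient, so that the second strategy, the refined estimate and the trigonometry can all be dropped.

The other three theorems of~\cite{ABMS} can be handled in the same spirit. Two of them concern $\R^3$: the bound $13$ for the $l_1$-ball, and the bound $12.37$ for sleeping robots on the boundary of the $l_2$-ball. Both follow from the next statement, which also lowers the bounds $12$ and $12.76$ given in~\cite{AAB} for the two solid balls.

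\begin{theorem}\label{thm:space}
The wake-up ratio is at most $11$ in $(\R^3,l_1)$, and at most $\frac72+2\sqrt5+2\sqrt2<10.81$ in $(\R^3,l_2)$.
\end{theorem}

We prove this in Section~\ref{sec:space}. The last theorem of~\cite{ABMS} is the bound $11.65$ for \emph{surface-FTP}, where all robots, including the awake one, lie and move on the unit sphere of $\R^3$. Section~\ref{sec:surface} derives the following from the planar lemma.

\begin{theorem}\label{thm:surface}
Every finite instance of surface-FTP on the unit sphere has a schedule of makespan at most $(2+\varphi)\pi<11.37$.
\end{theorem}

\section{FTP in \texorpdfstring{$(\R^2,l_2)$}{(R2, l2)}}\label{sec:plane}

\subsection{Strip-Strategy}

Suppose that finitely many sleeping robots lie in a rectangle $[a,b]\times I$, where $I$ is a closed interval of length $w$. Two awake robots stand at a point $p=(a,y_0)$ of its left side. They act as follows (see Figure~\ref{fig:disk}).

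\begin{itemize}
\item Cut $I$ into an interval $I_1$ of length $w/\varphi$ and an interval $I_2$ of length $w/\varphi^2$, placing $I_1$ at an end of $I$ nearest to $y_0$. Since $w/\varphi\ge w/2$, we have $y_0\in I_1$.
\item For $i=1,2$, the $i$th robot takes charge of the sleeping robots in $[a,b]\times I_i$. Those on the cut go to the first robot.
\item A robot with nobody to wake stops. Otherwise it walks to a leftmost robot in its charge, at $(x,y)$ say, and this new pair applies the strategy to $[x,b]\times I_i$.
\end{itemize}

\begin{lemma}\label{lem:strip}
Two awake robots at a common point of the left side of $[a,b]\times I$ can wake any finite set of robots in this rectangle within time $b-a+\varphi w$, where $w=|I|$.
\end{lemma}

\begin{proof}
We use induction on the number of sleeping robots; if there are none, there is nothing to do. The $i$th robot, if it moves, reaches $(x,y)$ within time $(x-a)+|y-y_0|$. By induction, the other robots in its charge are woken within a further $(b-x)+\varphi|I_i|$. The total is at most $b-a$ plus
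\[
|y-y_0|+\varphi|I_i|\ \le\
\begin{cases}
w/\varphi+w & \text{for } i=1, \text{ since } y,y_0\in I_1,\\
w+w/\varphi & \text{for } i=2, \text{ since } y,y_0\in I.
\end{cases}
\]
Both bounds equal $\varphi w$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=2.3,>=stealth]
  \fill[blue!8] (-0.5,0.382) rectangle (1,1);
  \fill[orange!15] (-0.5,0) rectangle (1,0.382);
  \draw[gray] (-0.5,0) rectangle (1,1);
  \draw[gray,dashed] (-0.5,0.382) -- (1,0.382);
  \draw (0,0) circle (1);
  \draw[->,thick,shorten >=2pt] (0,0) -- (-1,0);
  \draw[->,thick,shorten >=2pt] (-1,0) -- (-0.5,0.72);
  \draw[->,thick,shorten >=2pt] (-1,0) -- (-0.6,-0.5);
  \draw[->,thick,shorten >=2pt] (-0.5,0.72) -- (0.05,0.55);
  \draw[->,thick,shorten >=2pt] (-0.5,0.72) -- (-0.2,0.15);
  \foreach \u/\v in {-0.7/0,-0.5/0.72,-0.6/-0.5,0.05/0.55,-0.2/0.15,
                     0.35/0.8,0.65/0.5,0.55/0.2,0.1/-0.7,0.6/-0.35}
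    \fill (\u,\v) circle (0.02);
  \draw[fill=white] (0,0) circle (0.02);
  \node[below] at (0,0) {$O$};
  \node[left] at (-1,0) {$s$};
  \node[above right] at (-0.5,0.72) {$q$};
  \node[right] at (1,0.69) {$I_1$};
  \node[right] at (1,0.19) {$I_2$};
\end{tikzpicture}
\caption{Two robots reach $s$ at time $1$. One of them wakes the leftmost robot $q$ of the upper half, where the Strip-Strategy begins. Its first cut is dashed.}
\label{fig:disk}
\end{figure}

\subsection{The wake-up ratio is at most \texorpdfstring{$\frac72+\varphi$}{7/2 + phi}}\label{sec:disk}

\begin{proof}[Proof of Theorem~\ref{thm:disk}]
Choose a radius of the disk that contains a sleeping robot, and rotate the plane so that it ends at $s=(-1,0)$. The awake robot walks along this radius and takes that robot with it. At time $1$, two awake robots stand at $s$. One takes charge of the remaining robots with $y\ge0$, and the other of those with $y<0$. The two halves are treated alike and in parallel, so consider the upper one, and assume that it is not empty.

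The robot walks straight to a leftmost sleeping robot $q=(x,y)$ of its half. Since $\|q\|_2\le1$,
\begin{equation}\label{eq:hop}
\|q-s\|_2^2=\|q\|_2^2+2x+1\le 2x+2=\bigl(x+\tfrac32\bigr)^2-\bigl(x+\tfrac12\bigr)^2 ,
\end{equation}
so this takes time at most $x+\frac32$. The rest of the half lies in $[x,1]\times[0,1]$, and two awake robots now stand at $q$, on the left side of this rectangle. By Lemma~\ref{lem:strip}, the half is awake by time
\[
1+\bigl(x+\tfrac32\bigr)+(1-x+\varphi)=\tfrac72+\varphi . \qedhere
\]
\end{proof}

\section{FTP in \texorpdfstring{$(\R^3,l_1)$ and $(\R^3,l_2)$}{(R3, l1) and (R3, l2)}}\label{sec:space}

In space the cross-section of the sweep is a rectangle. Following~\cite{AAB}, we halve it alternately in its two directions. That paper sweeps one half of the ball from the center and then sends the woken robots to the other half. We sweep the whole ball from one side.

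\begin{lemma}\label{lem:box}
Fix the $l_1$ or the $l_2$ norm. Let $R$ be a rectangle in the $(y,z)$-plane, and let $R'$ be a half of $R$ cut off parallel to a side. Two awake robots at a common point of $\{a\}\times R$ can wake any finite set of robots in $[a,b]\times R$ within time $b-a+2\diam R+2\diam R'$.
\end{lemma}

\begin{proof}
We again use induction on the number of sleeping robots. The two halves of $R$ are translates of each other, and each robot takes charge of the sleeping robots over one of them. Consider the half $R'$. If its robot has anybody to wake, it walks to one with least first coordinate $x$, within time $(x-a)+\diam R$. Halving $R'$ in the other direction gives a copy of $R$ scaled by $\frac12$. By induction, the new pair therefore finishes $[x,b]\times R'$ within a further $(b-x)+2\diam R'+\diam R$. The two times add up to the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
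For $l_1$, the awake robot walks to a sleeping robot with least first coordinate $a\ge-1$, within time $1$. Apply Lemma~\ref{lem:box} with $b=1$ and the square $R=\{(y,z):|y|+|z|\le1\}$. Here $\diam R'\le\diam R=2$, so the makespan is at most $1+2+4+4=11$.

For $l_2$, begin as in Section~\ref{sec:disk}. Two robots reach $s=(-1,0,0)$ at time $1$ and share the remaining robots according to the sign of $y$. Inequality~\eqref{eq:hop} holds in $\R^3$ as well. Hence, in the half $y\ge0$, a robot with least first coordinate $x$ is reached by time $1+(x+\frac32)$. Lemma~\ref{lem:box}, with $R=[0,1]\times[-1,1]$ and $R'=[0,1]^2$, finishes this half within a further $1-x+2\sqrt5+2\sqrt2$. The other half is symmetric.
\end{proof}

\section{Wake-up time for surface-FTP}\label{sec:surface}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
Put the awake robot at the north pole. Give each sleeping robot a colatitude $\delta\in[0,\pi]$ and a longitude $\theta\in[-\pi,\pi]$, choosing the zero meridian so that a sleeping robot nearest to the pole has coordinates $(\delta_1,0)$. The metric of the sphere satisfies $d\delta^2+\sin^2\!\delta\,d\theta^2\le d\delta^2+d\theta^2$. Thus a schedule in the flat $(\delta,\theta)$-rectangle can be carried out on the sphere in the same time.

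At time $\delta_1$, two awake robots stand at $(\delta_1,0)$. They share the remaining robots according to the sign of $\theta$. In the half $\theta\ge0$, if it is not empty, a robot of least colatitude $\delta_2\ge\delta_1$ is reached within a further $\delta_2-\delta_1+\pi$. Lemma~\ref{lem:strip} then applies to $[\delta_2,\pi]\times[0,\pi]$. The other half is symmetric, so the makespan is at most
\[
\delta_1+(\delta_2-\delta_1+\pi)+(\pi-\delta_2+\varphi\pi)=(2+\varphi)\pi . \qedhere
\]
\end{proof}

\end{document}
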